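\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\REG}{\mathrm{REG}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gd}{\gamma_2^{(d)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
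\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\textsc{Majorizing Measure Bounds and Tight Regret Rates\\ for Coupled Thompson Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian bandit problems in which actions are played in pairs and nearby actions receive nearby rewards. Gouverneur, Rodr\'iguez-G\'alvez, Oechtering and Skoglund proposed a regret bound for this setting that sums the entropies of quantizations of the optimal action. We prove a chained bound with a smaller, majorizing measure functional. For $d$-dimensional linear bandits, suitably coupled pairs of Thompson samples have regret $O(\sqrt{dT}\,\gd)$, where $\gd$ is a truncation of Talagrand's functional of the action space. Only second moments of the reward increments are needed. We prove a matching worst-case lower bound on every compact metric space for which $\gd$ exceeds a constant times $\sqrt{\log d}$ times the diameter. The coupling is necessary: with independent samples, the regret can exceed both our bound and the earlier entropy bound by a factor of order $\sqrt{d/\log d}$.
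\end{abstract}

\section{Introduction}

In a bandit problem, an agent learns about an unknown environment only through the rewards of the actions it plays. Its regret is the reward it loses over $T$ rounds by not knowing the best action in advance. Thompson Sampling (TS)~\cite{thompson} plays each action with its posterior probability of being optimal. When the action set $\cA$ is large, the cost of learning should depend on the geometry of $\cA$, and one would like to know which geometric quantity measures it.

Russo and Van Roy~\cite{russo} bounded the Bayesian regret of TS in $d$-dimensional linear bandits by $O(\sqrt{dT\,\ent(A^\star)})$, where $A^\star$ is the optimal action. Dong and Van Roy~\cite{dong} compressed the learning target and obtained $O(d\sqrt{T\log T})$; see also~\cite{infinite}. Gouverneur et al.~\cite{source} then considered rewards that form a subgaussian process on a metric space $(\cA,\rho)$. They introduced Two Steps Thompson Sampling (2-TS), which plays two independent samples between posterior updates. Their main theorem states
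\begin{equation}\label{eq:source}
\REG_T\le \sum_{k>k_0}\sqrt{2\,\bar\Gamma_k\,T\,\ent(A^\star_k)},
\end{equation}
where $A^\star_k$ quantizes $A^\star$ at scale $2^{-k}$ and $\bar\Gamma_k$ bounds an information ratio at that scale. For linear bandits they deduce a bound of order $\sqrt{dT}$ times the entropy integral of $\cA$, which is $O(d\sqrt T)$ on the unit ball. They ask whether such bounds hold for ordinary TS.

With independent noise, the worst-case rate $d\sqrt T$ of~\cite{dani} is now attained on arbitrary compact action sets, even by efficient algorithms~\cite{gopalan}. Bounds in terms of a Gaussian width are known up to logarithmic factors~\cite{wagenmaker}. For best arm identification, such a width is a lower bound for non-adaptive methods, but adaptive methods can beat it by a polynomial factor~\cite{maiti}. These results do not use correlation between the noise of two rewards. That correlation is the subject of two-point feedback, which has been studied for convex losses~\cite{agarwal,shamir} and for Lipschitz losses~\cite{eldowa}. We know of no earlier result that determines the regret of linear bandits with smooth rewards on a general metric space.

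In this paper we keep the update rule of 2-TS, and each action remains a Thompson sample, but we allow the two samples to be dependent. We obtain four results.
\begin{enumerate}[label=(\roman*)]
\item For every bandit problem and every coupling, we prove a chained bound in which the entropy sum of~\eqref{eq:source} is replaced by a majorizing measure functional of the prior (Theorem~\ref{thm:main}).
\item For linear bandits, a coupling chosen by optimal design has regret $O(\sqrt{dT}\,\gd(\cA))$ (Theorem~\ref{thm:linear}). Up to constants, it also attains all the linear bandit bounds stated in~\cite{source}, with a second moment condition in place of subgaussianity.
\item On every compact metric space, no policy improves on this rate in the worst case, apart from a constant factor and an additive term of order $\mathrm{diam}(\cA)\sqrt{dT\log d}$ (Theorem~\ref{thm:lower}).
\item The algorithm has to change. On an explicit example, 2-TS has regret $\Omega(d\sqrt T)$, whereas the entropy integral bound and the regret of our policy are $O(\sqrt{dT\log d})$ (Proposition~\ref{prop:example}). Thus the entropy integral bound of~\cite{source} fails for 2-TS under its intended hypotheses. It also fails for ordinary TS.
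\end{enumerate}

Majorizing measures are due to Fernique and Talagrand~\cite{fernique,talagrand}. Chaining was combined with information measures in work on generalization error~\cite{audibert,asadi,chu}. Dependent batches of Thompson samples appear in~\cite{nava}, where a determinantal reweighting makes a batch more diverse. Our coupling preserves the marginals and may instead bring the samples closer together.

Section~\ref{sec:setup} describes the model and the algorithm. Section~\ref{sec:tools} introduces the functionals and the information ratio. Section~\ref{sec:main} proves the chained bound, Section~\ref{sec:linear} treats linear bandits, and Section~\ref{sec:conclusion} lists what remains open. The other proofs are in the appendices.

\section{Problem setup}\label{sec:setup}

Let $(\cA,\rho)$ be a compact metric space of diameter $\Delta>0$. A parameter $\Theta$ is drawn from a known prior on a standard Borel space $\cO$. The horizon $T=2n$ is divided into $n$ \emph{stages}. In stage $t$, the agent chooses two actions $A_t,A_t'$ and receives rewards $R_t,R_t'$. Given $\Theta$, the actions and the past, the joint law of these rewards depends only on $(\Theta,A_t,A_t')$, and their means are $m_\Theta(A_t)$ and $m_\Theta(A_t')$. We assume that $m_\theta(a)$ is measurable in $\theta$ and continuous in $a$, and that $\bE\sup_a|m_\Theta(a)|<\infty$.

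The main example is \emph{shared noise}: one copy of a random reward function $R(\cdot,\Theta)$ is drawn in each stage and evaluated at both actions. This is the reading that the analysis in~\cite{source} requires, since it uses that the difference of two rewards is small when the actions are close. Independent noise in each round is also a special case of the model.

\subsection{The Bayesian expected regret}

Let $A^\star=\psi^\star(\Theta)$ be a measurable maximizer of $m_\Theta$, and let $\mu$ be its law.

\begin{definition}[Bayesian expected regret]
The regret of a policy is
\[
\REG_T=\sum_{t=1}^n\bE\big[2m_\Theta(A^\star)-m_\Theta(A_t)-m_\Theta(A_t')\big].
\]
\end{definition}

\subsection{Thompson Sampling and the coupled variant}

Write $O_t=(A_t,A_t',R_t,R_t')$ and $H^t=(O_1,\dots,O_{t-1})$. Let $\mu_t$ be the law of $A^\star$ given $H^t$. For a probability measure $\nu$ on $\cA$, let $\Pi(\nu)$ be the set of laws on $\cA^2$ with both marginals equal to $\nu$.

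\begin{algorithm}[ht]
\caption{Coupled Thompson Sampling}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Compute $\mu_t$ and select a coupling $\pi_t\in\Pi(\mu_t)$ as a function of $H^t$.
\STATE Draw $(A_t,A_t')\sim\pi_t$, play both actions, and append $O_t$ to the history.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The product coupling $\pi_t=\mu_t\otimes\mu_t$ gives 2-TS. Our choice for linear bandits is in Definition~\ref{def:design}.

\subsection{Notation}

We write $\bE_t=\bE[\,\cdot\mid H^t]$, $B(a,r)$ for the closed ball, $|x|$ for the Euclidean norm, and $\|x\|_V^2=x^\top Vx$. Logarithms are natural. The Hellinger distance is defined by $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $h^2$ is at most the Kullback--Leibler (KL) divergence. The letters $c,C$ denote positive universal constants, which may change from line to line unless they carry a subscript.

\section{Chain-link information ratio and chaining technique}\label{sec:tools}

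The bound~\eqref{eq:source} averages over $A^\star$ at each scale and then adds up the scales. We add up the scales along the chain leading to $A^\star$ and average only at the end. This requires control of the information gained about each individual cell of a partition.

\subsection{Majorizing measures and partitions}

For a probability measure $\nu$ on $\cA$ and $\eps\ge0$, put
\[
F^\nu_\eps(a)=\int_\eps^\infty\sqrt{\log\frac1{\nu(B(a,r))}}\;dr .
\]

\begin{definition}[Majorizing measure functionals]
We define
\[
\cM_\eps(\mu)=\sqrt{\bE\big[F^\mu_\eps(A^\star)^2\big]},\qquad
\gamma_2(\cA)=\inf_\nu\sup_{a}F^\nu_0(a),\qquad
\gd(\cA)=\inf_{\eps\ge0,\,\nu}\Big\{\eps\sqrt d+\sup_{a}F^\nu_\eps(a)\Big\}.
\]
\end{definition}

The second is the Fernique--Talagrand functional. It is at most a constant times the entropy integral $\int_0^\infty\sqrt{\log\cN(\cA,\rho,r)}\,dr$, where $\cN$ is the covering number, and the ratio between them is unbounded. For example, on the ellipsoid with semi-axes $i^{-1/2}$, $i\le d$, their orders are $\sqrt{\log d}$ and $\log d$~\cite[Chapter~2]{talagrand}. Taking $\eps=0$ or $\eps=\Delta$ shows that $\gd(\cA)\le\min\{\gamma_2(\cA),\Delta\sqrt d\}$.

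The next proposition, proved in Appendix~\ref{app:compare}, shows that $\cM_\eps$ refines both the entropy sum and the worst-case functional.

\begin{proposition}\label{prop:compare}
\begin{enumerate}[label=(\roman*)]
\item Let $k_0$ be the largest integer with $2^{-k_0}\ge\Delta$. If $A_k^\star$ is a finitely valued function of $A^\star$ with $\rho(A^\star,A^\star_k)\le2^{-k}$ for each $k>k_0$, then $\cM_0(\mu)\le2\sum_{k>k_0}2^{-k}\sqrt{\ent(A_k^\star)}$.
\item For every $d\ge1$, $\inf_{\eps\ge0}\{\eps\sqrt d+\cM_\eps(\mu)\}\le5\,\gd(\cA)$.
\end{enumerate}
\end{proposition}

In place of nets, we use the following standard greedy partitions. They need not be nested.

\begin{lemma}\label{lem:partition}
For each $r>0$ there are a finite Borel partition $\cP$ of $\cA$ into cells of diameter at most $6r$ and weights $w(Q)\ge0$ such that $\sum_{Q\in\cP}w(Q)\le1$ and $w(Q)\ge\mu(B(a,r))$ for all $a\in Q$. If $r\ge\Delta$, then $\cP=\{\cA\}$.
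\end{lemma}

\begin{proof}
The map $a\mapsto\mu(B(a,r))$ is upper semicontinuous. Let $a_i$ maximize it over the compact set of points not yet assigned to a cell. Let $Q_i$ consist of the unassigned points at distance less than $3r$ from $a_i$, and put $w(Q_i)=\mu(B(a_i,r))$. The centers are at least $3r$ apart. Hence the procedure stops, and the balls $B(a_i,r)$ are disjoint.
\end{proof}

\subsection{Information gained about one cell}

Let $G_t=m_\Theta-\bE_tm_\Theta$. For a Borel set $D\subseteq\cA$ with $\mu_t(D)>0$, define
\[
g_{t,D}(a)=\bE_t[G_t(a)\mid A^\star\in D],\qquad
h_{t,D}=h\big(\bP_{O_t|H^t,A^\star\in D},\,\bP_{O_t|H^t}\big).
\]
Both are set to zero when $\mu_t(D)=0$. The following lemma uses the square root potential known from finite-armed bandits~\cite{lattimore}. Hellinger distances play a similar role in~\cite{foster}.

\begin{lemma}\label{lem:budget}
For every Borel set $D$,
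\[
\bE\Big[\one\{A^\star\in D\}\exp\Big(\frac12\sum_{t=1}^nh_{t,D}^2\Big)\Big]\le\sqrt{\mu(D)}.
\]
\end{lemma}

\begin{proof}
By Bayes' rule, $\mu_{t+1}(D)/\mu_t(D)$ is the likelihood ratio of the two laws defining $h_{t,D}$. Therefore
\[
\bE_t\sqrt{\mu_{t+1}(D)}=\sqrt{\mu_t(D)}\,(1-h_{t,D}^2/2),
\]
and $\sqrt{\mu_t(D)}\exp(\frac12\sum_{s<t}h_{s,D}^2)$ is a supermartingale. In the claimed inequality, conditioning on $H^{n+1}$ replaces the indicator by $\mu_{n+1}(D)\le\sqrt{\mu_{n+1}(D)}$.
\end{proof}

\subsection{Smooth rewards and the chain-link information ratio}\label{sec:smooth}

\begin{definition}[Mean-square smooth rewards]\label{def:smooth}
The rewards are \emph{mean-square smooth} on $(\cA,\rho)$ if, for all $\theta\in\cO$ and $a\ne b$,
\[
\bE\big[(R_t-R_t')^2\mid\Theta=\theta,A_t=a,A_t'=b\big]\le\rho(a,b)^2 .
\]
\end{definition}

The smoothness condition of~\cite{source} is printed as $\log\bE e^{\lambda(R(a)-R(b))}\le\lambda^2\rho(a,b)^2/2$ for all $a,b$ and $\lambda>0$. Letting $\lambda\to0$ shows that, read literally, it forces all mean rewards to be equal. We therefore interpret it through the tail formulation also discussed there: $(R(a)-R(b))/\rho(a,b)$ has uniformly subgaussian tails. With shared noise, this implies Definition~\ref{def:smooth} after multiplying $\rho$ by a constant.

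\begin{definition}[Chain-link information ratio]\label{def:ratio}
The ratio $\Gamma_t$ is the infimum of $\int\ell\,d\mu_t$ over Borel functions $\ell:\supp\mu_t\to[0,\infty)$ such that
\begin{equation}\label{eq:link}
\big(g_{t,D}(a)-g_{t,D}(b)\big)^2\le\rho(a,b)^2\,\big(\ell(a)+\ell(b)\big)\,h_{t,D}^2
\end{equation}
for all $a,b\in\supp\mu_t$ and all Borel sets $D$.
\end{definition}

As in~\cite{source}, the squared contribution of a link $(a,b)$ is compared with information. Here the information is that of the observation the policy actually makes. The function $\ell$ allows actions of small posterior probability to be poorly explored. It is a squared metric gradient in the sense of Haj\l{}asz~\cite{hajlasz}.

\section{Main result}\label{sec:main}

To stop the chain at a positive scale, define the remainder
\[
\omega_t(\eps)=\sup\bE\big[G_t(A^\star)-G_t(\tilde A)\big].
\]
The supremum is over random actions $\tilde A$, on any extension of the probability space, that have law $\mu_t$ given $H^t$ and satisfy $\rho(A^\star,\tilde A)\le\eps$. By continuity of $G_t$ and dominated convergence, $\omega_t(\eps)\to0$ as $\eps\to0$.

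\begin{theorem}[Majorizing measure bound]\label{thm:main}
Consider any bandit problem and any choice of couplings in Algorithm~\ref{alg}. Suppose that each $\Gamma_t$ is bounded by an $H^t$-measurable variable of mean at most $\bar\Gamma$. Then, for every $\eps>0$,
\[
\REG_T\le400\sqrt{\bar\Gamma\,T}\;\cM_\eps(\mu)+2\sum_{t=1}^n\omega_t(24\eps).
\]
In particular, $\REG_T\le400\sqrt{\bar\Gamma\,T}\,\cM_0(\mu)$.
\end{theorem}

By Proposition~\ref{prop:compare}(i), the last bound implies one of the form~\eqref{eq:source}, with a constant times $4^{-k}\bar\Gamma$ in the role of $\bar\Gamma_k$.

\begin{proof}
Put $r_k=2^{k+2}\eps$ and choose $K\ge1$ with $r_K\ge\Delta$. Let $(\cP_k,w_k)$ be given by Lemma~\ref{lem:partition} at radius $r_k$. For $0\le k<K$, let $D_k(a)$ be the intersection of the cells of $\cP_k$ and $\cP_{k+1}$ that contain $a$. All sums over $k$ below run from $0$ to $K-1$.

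Given $H^t$ and $\Theta$, draw $\tilde A_t$ from $\mu_t(\,\cdot\mid D_0(A^\star))$. Its law given $H^t$ is $\mu_t$, and it lies within $24\eps$ of $A^\star$. Given $H^t$, each played action has law $\mu_t$ and is independent of $\Theta$. Hence
\begin{equation}\label{eq:split}
\REG_T=2\sum_{t=1}^n\bE G_t(A^\star)\le2\sum_{t=1}^n\bE G_t(\tilde A_t)+2\sum_{t=1}^n\omega_t(24\eps).
\end{equation}

\emph{One stage.} Fix $H^t$ and a function $\ell$ satisfying~\eqref{eq:link}. Round $\ell$ up to multiples of an arbitrarily small number, so that it attains its minimum on every nonempty set. For $a\in\supp\mu_t$, set $p_0(a)=a$. For $k\ge1$, fix a minimizer of $\ell$ in each nonempty set $Q\cap\supp\mu_t$ with $Q\in\cP_k$, and let $p_k(a)$ be the one in the cell of $a$. Then $p_K$ is constant, and
\[
\ell(p_k(a))\le\ell(a),\qquad \rho(p_k(a),p_{k+1}(a))\le18r_k .
\]
It follows that
\begin{align*}
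\bE_tG_t(\tilde A_t)
&\stackrel{(a)}{=}\bE_t\big[G_t(\tilde A_t)-G_t(p_1(A^\star))\big]+\sum_{k\ge1}\bE_t\big[G_t(p_k(A^\star))-G_t(p_{k+1}(A^\star))\big]\\
&\stackrel{(b)}{=}\sum_k\int\big[g_{t,D_k(a)}(p_k(a))-g_{t,D_k(a)}(p_{k+1}(a))\big]\,\mu_t(da)\\
&\stackrel{(c)}{\le}18\int\sqrt{2\ell(a)}\sum_kr_k\,h_{t,D_k(a)}\;\mu_t(da).
\end{align*}
Step (a) telescopes, since $G_t$ has conditional mean zero at the fixed point $p_K$. In (b) we condition the $k$th term on $D_k(A^\star)$. For $k\ge1$ this fixes both ends of the link. For $k=0$ it fixes $p_1(A^\star)$ and makes $\tilde A_t$ independent of $\Theta$. Step (c) is~\eqref{eq:link}. By Cauchy--Schwarz, and after taking the infimum over $\ell$,
\[
\bE_tG_t(\tilde A_t)\le18\sqrt{2\Gamma_t\;\bE_t\Big[\Big(\sum_kr_kh_{t,D_k(A^\star)}\Big)^2\Big]}.
\]

\emph{Summing over stages.} Let $U_k=\sum_{t=1}^nh_{t,D_k(A^\star)}^2$. Cauchy--Schwarz and the triangle inequality in $\bR^n$ give
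\begin{equation}\label{eq:sum}
\sum_{t=1}^n\bE G_t(\tilde A_t)\le18\sqrt{\bar\Gamma\,T}\;\Big\|\sum_kr_k\sqrt{U_k}\Big\|_{L^2}.
\end{equation}
Put $\beta_k=\mu(B(A^\star,r_k))$ and $W_k=\beta_ke^{U_k/2}$. When $A^\star\in Q\cap Q'$ with $Q\in\cP_k$ and $Q'\in\cP_{k+1}$, we have $\beta_k^2\le w_k(Q)w_{k+1}(Q')$. Lemma~\ref{lem:budget} and Cauchy--Schwarz yield
\[
\bE W_k\le\sum_{Q,Q'}\sqrt{w_k(Q)\,w_{k+1}(Q')\,\mu(Q\cap Q')}\le1 .
\]
Since also $W_k\ge\beta_k$, for every $a\in\cA$ we obtain
\[
\bE\log^+W_k\le\bE(W_k-1)_+\le\bE(1-W_k)_+\le\bE(1-\beta_k)\le2\log\frac1{\mu(B(a,r_k/2))}.
\]
For the last step, $\bE(1-\beta_k)$ is the probability that two independent samples from $\mu$ are more than $r_k$ apart. In that event, one of them lies outside $B(a,r_k/2)$.

Now $\sqrt{U_k}\le\sqrt{2\log(1/\beta_k)}+\sqrt{2\log^+W_k}$. Compare the two resulting sums with integrals over $[r_k/2,r_k]$ and $[r_k/4,r_k/2]$, respectively. This gives
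\[
\Big\|\sum_kr_k\sqrt{U_k}\Big\|_{L^2}\le2\sqrt2\,\cM_\eps(\mu)+8\inf_aF_\eps^\mu(a)\le11\,\cM_\eps(\mu).
\]
Substituting into~\eqref{eq:sum} and~\eqref{eq:split} proves the first claim. The second follows by letting $\eps\to0$.
\end{proof}

\section{Applications to linear bandit problems}\label{sec:linear}

A problem is a \emph{$d$-dimensional linear bandit} if $\cO\subseteq\bR^d$ and $m_\theta(a)=\ip{\phi(a)}{\theta}$ for a known feature map $\phi:\cA\to\bR^d$. The setting of~\cite{source} is $\phi(a)=a$. By projecting, we may assume that $\phi$ takes values in the span of $\cO$. Define
\[
X(a,b)=\frac{\phi(a)-\phi(b)}{\rho(a,b)},\qquad X(a,a)=0,\qquad V(\pi)=\int XX^\top d\pi .
\]
For mean-square smooth rewards, $|\ip{X(a,b)}{\theta}|\le1$ for all $\theta\in\cO$. Thus $X$ is bounded and $\phi$ is Lipschitz. The projection of $\Theta$ onto the span of the values of $X$ is also bounded, and only this projection enters the moments of $\Theta$ used in the upper bounds.

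Let $\cL_t$ be the span of $\{X(a,b):a,b\in\supp\mu_t\}$. The matrix $V(\mu_t\otimes\mu_t)$ is positive definite on $\cL_t$.

\begin{definition}[Design coupling]\label{def:design}
A coupling $\pi_t\in\Pi(\mu_t)$ is a \emph{design coupling} if
\[
{\det}_{\cL_t}V(\pi_t)\ge\frac12\sup_{\pi\in\Pi(\mu_t)}{\det}_{\cL_t}V(\pi).
\]
If $\cL_t=\{0\}$, any coupling qualifies. We write $V_t=V(\pi_t)$ and take its inverse on $\cL_t$.
\end{definition}

This is the D-optimal design of Kiefer and Wolfowitz~\cite{kiefer}, restricted to couplings. A universally measurable choice exists by~\cite[Proposition~7.50]{bertsekas}. The resulting policy does not depend on $T$ or on the partitions used in its analysis. The next two propositions are proved in Appendices~\ref{app:ratio} and~\ref{app:remainder}.

\begin{proposition}\label{prop:ratio}
For a $d$-dimensional linear bandit with mean-square smooth rewards and design couplings, $\Gamma_t\le10\dim\cL_t\le10d$ for every $t$.
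\end{proposition}

\begin{proposition}\label{prop:remainder}
Under the same assumptions, $\sum_{t=1}^n\omega_t(\eps)\le21\,\eps\,d\sqrt T$ for every $\eps>0$.
\end{proposition}

Inserting these bounds into Theorem~\ref{thm:main} and applying Proposition~\ref{prop:compare} gives the following result.

\begin{theorem}[Smooth linear bandits]\label{thm:linear}
For every $d$-dimensional linear bandit with mean-square smooth rewards, every prior and every even $T$, Algorithm~\ref{alg} with design couplings satisfies
\[
\REG_T\le1300\sqrt{dT}\;\inf_{\eps\ge0}\big\{\eps\sqrt d+\cM_\eps(\mu)\big\}.
\]
Consequently,
\[
\REG_T\le C\sqrt{dT}\;\min\Big\{\gd(\cA),\ \sum_{k>k_0}2^{-k}\sqrt{\ent(A^\star_k)}\Big\}.
\]
\end{theorem}

The second term in the minimum is the rate stated in~\cite[Theorem~2]{source}. The first improves the entropy integral of~\cite[Corollary~1]{source}, and is finite on every compact space. It is also the right quantity in the worst case, as we prove in Appendix~\ref{app:lower}.

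\begin{theorem}[Lower bound on every metric space]\label{thm:lower}
For every compact metric space $(\cA,\rho)$, every $d\ge2$ and every even $T\ge d^2$, there is a $d$-dimensional linear bandit on $\cA$ with mean-square smooth rewards, together with a prior, such that every policy has
\[
\REG_T\ge\sqrt{dT}\,\Big(c\,\gd(\cA)-C\Delta\sqrt{\log d}\Big).
\]
The rewards have shared Gaussian noise.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $d\ge2$, let $T\ge d^2$ be even, and suppose that $\gd(\cA)\ge C\Delta\sqrt{\log d}$. Then the worst-case Bayes-optimal regret over $d$-dimensional linear bandits with mean-square smooth rewards on $(\cA,\rho)$ is of order $\sqrt{dT}\,\gd(\cA)$, with universal constants. Algorithm~\ref{alg} with design couplings attains this order.
\end{corollary}

The worst case includes the choice of $\phi$. Some correction term is needed in Theorem~\ref{thm:lower}: on a two-point space, Proposition~\ref{prop:ratio} and Theorem~\ref{thm:main} give regret $O(\Delta\sqrt T)$ for every $d$.

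Finally, independent samples do not suffice. If the posterior is spread over many small clusters, two independent samples rarely fall in the same one. The low-noise comparisons are then rarely made. Appendix~\ref{app:example} makes this precise.

\begin{proposition}[Necessity of coupling]\label{prop:example}
Let $d\ge4$ and $T\ge d^3$ be even. There are a finite set $\cA\subset\bR^d$, with $\rho(a,b)=2|a-b|$ and entropy integral at most $C\sqrt{\log d}$, and a prior on the unit ball, such that the rewards $R(a,\theta)=\ip a{\theta+g}$, $g\sim N(0,I_d)$, satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item If $g$ is shared within each stage, design couplings have regret at most $C\sqrt{dT\log d}$, whereas 2-TS has regret at least $d\sqrt T/14$.
\item If $g$ is redrawn in each round, every policy has regret at least $d\sqrt T/14$. This includes policies that update after each round, such as TS.
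\end{enumerate}
\end{proposition}

These rewards satisfy the tail condition of Section~\ref{sec:smooth}, and the centered rewards form a subgaussian process for $\rho$. So~\cite[Corollary~1]{source} fails for large $d$ under either noise convention. The gap in that argument is in~\cite[Proposition~1(iii)]{source}, whose proof treats the two ends of a link as independent although both are computed from one sample. The example does not contradict the rate $O(d\sqrt T)$ stated there for the unit ball.

\section{Conclusion}\label{sec:conclusion}

We replaced the entropy sum in the chained regret bound by a majorizing measure functional. In linear bandits, coupling two Thompson samples by optimal design gives regret $O(\sqrt{dT}\,\gd(\cA))$ under a second moment assumption. Independent samples cannot achieve this in general.

Three questions remain. Our lower bound does not determine the rate when $\gd(\cA)=O(\Delta\sqrt{\log d})$. It also does not determine the optimal regret for a prescribed feature map. Lastly, we have not studied the cost of computing a design coupling when $\cA$ is large.

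\appendix

\section{Additional lemmata}

The two lemmas in this appendix are used for Theorem~\ref{thm:lower}.

A \emph{separated tree} in a finite set $S\subseteq\cA$ is a finite rooted tree whose nodes $v$ carry nonempty sets $S_v\subseteq S$, with the following properties.
\begin{itemize}
\item The set of a child is contained in that of its parent, and leaves carry singletons.
\item Each internal node $v$ has $K_v\ge2$ children and a scale $r_v\in\{4^{-j}\Delta:j\ge0\}$. The sets of distinct children are at distance at least $r_v$.
\item If $u$ is an internal child of $v$, then $r_u\le r_v/4$.
\end{itemize}
Its \emph{size} is the minimum, over paths from the root to a leaf, of $\sum_vr_v\sqrt{\log K_v}$, the sum being over the internal nodes of the path. The following result and its proof are Talagrand's~\cite{talagrand}. We include the argument to fix our conventions.

\begin{lemma}\label{lem:tree}
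Every nonempty finite $S\subseteq\cA$ contains a separated tree of size at least $c\,\gamma_2(S)-\Delta$.
\end{lemma}

\begin{proof}
Put $\delta_j=4^{-j}\Delta$. Let $\Lambda_j(Y)$ be the largest size of a separated tree in $Y$ with all scales at most $\delta_j$. Starting from $\{S\}$ at level $0$, split each cell $Q$ of level $j-1$ as follows. If $Y_i$ is its part not yet assigned, choose $x_i\in Y_i$ maximizing $\Lambda_{j+2}(Y_i\cap B(x_i,\delta_{j+1}))$. The $i$th child of $Q$ is $Y_i\cap B(x_i,\delta_j)$.

The sets $B_i=Y_i\cap B(x_i,\delta_{j+1})$ are at mutual distance at least $\delta_{j+1}$, and $\Lambda_{j+2}(B_i)$ is nonincreasing in $i$. Joining optimal trees in $B_1,\dots,B_i$ gives
\[
\Lambda_{j+1}(Q)\ge\delta_{j+1}\sqrt{\log i}+\Lambda_{j+2}(B_i).
\]
Let $Q_j(a)$ be the cell of $a$ at level $j$, and let $i_j(a)$ be its index among its siblings. For $i=i_j(a)$, the cell $Q_{j+1}(a)$ lies in $Y_i\cap B(x,\delta_{j+1})$ for some $x\in Y_i$. By the choice of $x_i$,
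\[
\Lambda_{j+1}(Q_{j-1}(a))\ge\delta_{j+1}\sqrt{\log i_j(a)}+\Lambda_{j+3}(Q_{j+1}(a)).
\]
Summing over $j\ge1$ yields $\sum_j\delta_{j+1}\sqrt{\log i_j(a)}\le2\Lambda_0(S)$.

Define $\nu$ by dividing the mass of each cell among its children in proportion to $i^{-2}$. Then $\nu(B(a,2\delta_j))\ge\prod_{l\le j}(2i_l(a)^2)^{-1}$. Hence, for all $a\in S$,
\[
F_0^\nu(a)\le\sum_{j\ge1}2\delta_{j-1}\sum_{l\le j}\sqrt{\log(2i_l(a)^2)}\le C\big(\Lambda_0(S)+\Delta\big).\qedhere
\]
\end{proof}

A \emph{measurement scheme} adaptively chooses unit vectors $x_1,\dots,x_T\in\bR^d$ and observes $\ip{x_i}\theta+\eta_i$, where the $\eta_i$ are independent standard Gaussians. Its transcript $\tau$ includes its internal randomness. A \emph{quadratic set} is a set $\{p>0\}$ with $p$ a polynomial of degree at most two. A \emph{test} is a measurable function $f(\tau,\theta)\in[0,1]$ such that each set $\{\theta:f(\tau,\theta)>y\}$ is a Boolean combination of at most two quadratic sets. For a random parameter $Y$, we write $\bE_Yf$ for the mean of $f(\tau,Y)$ when the scheme is run with parameter $Y$.

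The next lemma gives a finite set that imitates a Gaussian prior for all schemes at once. It is a uniform form of soft covering, in the spirit of~\cite{wyner,cuff}.

\begin{lemma}\label{lem:code}
Let $d$ exceed a universal constant, and let $K$ be even with $d^{32}\le K\le e^{d/10}$. There are $z_1,\dots,z_K\in\bR^d$ with $\sum_iz_i=0$ and $\sqrt d/2\le|z_i|\le2\sqrt d$ such that
\[
\big|\bE_{\theta_0+sz_I}f-\bE_{\theta_0+sZ}f\big|\le2/d^2
\]
for every scheme, every test $f$, every $\theta_0\in\bR^d$ and every $s>0$ with $Ts^2\le\frac18\log K$. Here $I$ is uniform on $\{1,\dots,K\}$ and $Z\sim N(0,I_d)$.
\end{lemma}

\begin{proof}
Let $\lambda=N(0,I_d)$. Take $K/2$ independent samples from $\lambda$ and their negatives, and let $\hat\lambda$ be the empirical measure of these $K$ points. By the Chernoff bound, a sample violates the norm condition with probability at most $2e^{-0.3d}$.

The Boolean combinations of three quadratic sets form a class of VC dimension $O(d^2)$ that is invariant under $z\mapsto-z$. For a class of VC dimension $v$, the expected uniform error of the empirical measure of $k$ independent samples is at most $C\sqrt{v/k}$~\cite[Theorem~8.3.23]{vershynin}. We can therefore fix points that meet the norm condition and satisfy
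\begin{equation}\label{eq:vc}
|\hat\lambda(E)-\lambda(E)|\le Cd/\sqrt K\qquad\text{for every set $E$ in this class.}
\end{equation}

Now fix a scheme, $\theta_0$ and $s$. Let $P$ be the law of $\tau$ under the parameter $\theta_0+sZ$. The posterior of $Z$ is Gaussian, with some mean $b$ and covariance $\Sigma=(I_d+s^2\sum_ix_ix_i^\top)^{-1}$. Let $L_\tau(z)$ be its density with respect to $\lambda$. By Bayes' rule, $L_\tau(z)P(d\tau)$ is the law of the transcript under $\theta_0+sz$. Gaussian integration gives
\begin{align*}
W&:=2^{-d/2}\,\bE\big[e^{|Z|^2/4}\mid\tau\big]=\det(2I_d-\Sigma)^{-1/2}\exp\big(\tfrac12b^\top(2I_d-\Sigma)^{-1}b\big),\\
\int L_\tau^2\,d\lambda&=\sqrt{\frac{\det(2I_d-\Sigma)}{\det\Sigma}}\;W^2\le\frac{W^2}{\det\Sigma}\le e^{Ts^2}W^2\le K^{1/8}W^2,
\end{align*}
where we used $2-x\le1/x$ for the eigenvalues of $\Sigma$. Since $\bE_PW=1$ and $\int L_\tau\,d\lambda=1$, Cauchy--Schwarz gives $\bE_P\int L_\tau^{3/2}d\lambda\le K^{1/16}$. With $M=K^{1/4}$, it follows that
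\[
\bE_P\int(L_\tau-M)_+\,d\lambda\le M^{-1/2}K^{1/16}=K^{-1/16}.
\]
Write $f$ for $f(\tau,\theta_0+sz)$. The function $\log L_\tau$ is quadratic, and
\[
\min(L_\tau,M)\,f=\int_0^M\!\!\int_0^1\one\{L_\tau>x,\ f>y\}\,dy\,dx .
\]
Applying~\eqref{eq:vc} for each $\tau,x,y$, we get
\[
\bE_{\theta_0+sz_I}f=\bE_P\int L_\tau f\,d\hat\lambda\ge\bE_{\theta_0+sZ}f-K^{-1/16}-CdK^{-1/4}.
\]
Each error term is at most $d^{-2}$ for large $d$. The same argument for $1-f=\int_0^1\one\{f\le y\}\,dy$ gives the opposite inequality.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

(i) The cell of the $k$th quantization containing $A^\star$ has diameter at most $2^{1-k}$. Thus $\bE\log(1/\mu(B(A^\star,r)))\le\ent(A_k^\star)$ for $r\in[2^{1-k},2^{2-k}]$. These intervals cover $(0,\Delta]$ as $k$ ranges over the integers above $k_0$, and Minkowski's inequality gives the claim.

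(ii) We use a second moment version of a known comparison; see~\cite[Lemma~1.4]{borst}. Fix $\nu$. If $a\in B(b,r)$, then $B(b,r)\subseteq B(a,2r)$. By Fubini's theorem,
\[
\bE\,\frac{\nu(B(A^\star,r))}{\mu(B(A^\star,2r))}=\int\nu(db)\int_{B(b,r)}\frac{\mu(da)}{\mu(B(a,2r))}\le1 .
\]
Moreover, for $a\in\supp\mu$,
\[
F^\mu_{2\eps}(a)\le2F^\nu_\eps(a)+2\int_0^{\Delta/2}\sqrt{\log^+\frac{\nu(B(a,r))}{\mu(B(a,2r))}}\;dr .
\]
Since $\log^+x\le x$, we obtain $\cM_{2\eps}(\mu)\le2\sup_aF^\nu_\eps(a)+\Delta$. The infimum in (ii) is therefore at most $2\gd(\cA)+\Delta$.

Take two points at distance $\Delta$. One of the two open balls of radius $\Delta/2$ around them has $\nu$-measure at most $1/2$. Hence $\gd(\cA)\ge\frac12\Delta\sqrt{\log2}\ge\Delta/3$, which finishes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:ratio}}\label{app:ratio}

Fix $H^t$ and let $p=\dim\cL_t$. The case $p=0$ is immediate. For $\pi\in\Pi(\mu_t)$, the mixture $(p\pi_t+\pi)/(p+1)$ is also in $\Pi(\mu_t)$. Definition~\ref{def:design} gives
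\[
2\ge\Big(\frac p{p+1}\Big)^p{\det}_{\cL_t}\Big(I+\frac1pV_t^{-1}V(\pi)\Big)\ge\frac1e\Big(1+\frac1p\tr\big(V_t^{-1}V(\pi)\big)\Big).
\]
Consequently,
\begin{equation}\label{eq:design}
\int\|X\|^2_{V_t^{-1}}\,d\pi=\tr\big(V_t^{-1}V(\pi)\big)\le5p\qquad\text{for all }\pi\in\Pi(\mu_t).
\end{equation}

For a law $\xi$ on $\cO$, let $\theta_\xi$ be its mean. Let $P_\xi$ be the law of $O_t$ when the parameter has law $\xi$ and the pair is drawn independently from $\pi_t$. We claim that
\begin{equation}\label{eq:hellinger}
\|\theta_\xi-\theta_{\xi'}\|_{V_t}\le2\,h(P_\xi,P_{\xi'}).
\end{equation}
Put $u=\theta_\xi-\theta_{\xi'}$ and $f=\ip{X(A_t,A_t')}u\,(R_t-R_t')/\rho(A_t,A_t')$, with $f=0$ if $A_t=A_t'$. The means of $f$ under $P_\xi$ and $P_{\xi'}$ differ by $\|u\|_{V_t}^2$. By smoothness, its second moment under each law is at most $\|u\|_{V_t}^2$. Cauchy--Schwarz now gives
\[
\|u\|_{V_t}^2\le h(P_\xi,P_{\xi'})\Big(\int f^2\big(\sqrt{dP_\xi}+\sqrt{dP_{\xi'}}\big)^2\Big)^{1/2}\le2\,h(P_\xi,P_{\xi'})\,\|u\|_{V_t},
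\]
which proves~\eqref{eq:hellinger}.

Apply this to the posterior with and without the conditioning $A^\star\in D$. For $a,b\in\supp\mu_t$,
\[
\big(g_{t,D}(a)-g_{t,D}(b)\big)^2\le\rho(a,b)^2\,q(a,b)\,h_{t,D}^2,\qquad q(a,b):=4\|X(a,b)\|^2_{V_t^{-1}} .
\]
We use Kantorovich duality for bounded Borel functions on Polish spaces~\cite{kellerer}. It states that $\sup_{\pi\in\Pi(\mu_t)}\int q\,d\pi$ equals the infimum of $\int(f_1+f_2)\,d\mu_t$ over integrable Borel functions with $q(a,b)\le f_1(a)+f_2(b)$ for all $a,b$. By~\eqref{eq:design}, this value is at most $20p$.

Since $q$ is symmetric and vanishes on the diagonal, $\ell=(f_1+f_2)/2$ is nonnegative and satisfies $q(a,b)\le\ell(a)+\ell(b)$. Truncating $\ell$ at $\sup q$ preserves this inequality. Hence $\Gamma_t\le10p$.\qed

\subsection{Proof of Proposition~\ref{prop:remainder}}\label{app:remainder}

Let $y_t=\bE\|\Theta-\bE_t\Theta\|_{V_t}^2$. This is defined for all $t\ge1$, because the policy does not use the horizon. For $\tilde A$ as in the definition of $\omega_t$,
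\[
G_t(A^\star)-G_t(\tilde A)=\rho(A^\star,\tilde A)\,\ip{X(A^\star,\tilde A)}{\Theta-\bE_t\Theta}.
\]
The conditional law of $(A^\star,\tilde A)$ lies in $\Pi(\mu_t)$. By Cauchy--Schwarz and~\eqref{eq:design},
\begin{equation}\label{eq:omega}
\omega_t(\eps)\le\eps\sqrt{5d\,y_t}.
\end{equation}

To bound $y_t$, we use a compressed learning target as in~\cite{dong}, chosen anew for each window of stages. Fix integers $s,N\ge1$. Given $H^s$, let $\zeta$ be a centered Gaussian vector on $\cL_s$ with covariance $(NV_s)^{-1}$, independent of $\Theta$ and of all later observations. Let $\tilde\Theta$ be the sum of $\zeta$ and the projection of $\Theta$ onto $\cL_s$.

For $t\ge s$ we have $\bE_s\mu_t=\mu_s$. Thus $\cL_t\subseteq\cL_s$ almost surely, and $\bE_s\pi_t\in\Pi(\mu_s)$. By~\eqref{eq:design},
\[
\bE\|\Theta-\tilde\Theta\|_{V_t}^2=\frac1N\,\bE\tr\big(V_s^{-1}V(\bE_s\pi_t)\big)\le\frac{5d}N .
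\]
Conditional means minimize squared error. Together with~\eqref{eq:hellinger} and $h^2\le\mathrm{KL}$, this gives
\[
y_t=\bE\big\|\Theta-\bE_t[\Theta\mid\tilde\Theta]\big\|_{V_t}^2+\bE\big\|\bE_t[\Theta\mid\tilde\Theta]-\bE_t\Theta\big\|_{V_t}^2\le\frac{5d}N+4\,\mi(\tilde\Theta;O_t\mid H^t).
\]
By the chain rule and data processing, the information terms for $t\ge s$ sum to at most $\mi(\tilde\Theta;\Theta\mid H^s)$. Gaussians maximize entropy for a given covariance, so Jensen's inequality gives
\[
\mi(\tilde\Theta;\Theta\mid H^s)\le\frac12\,\bE\log\det\big(I_d+NV_s^{1/2}\,\mathrm{Cov}(\Theta\mid H^s)\,V_s^{1/2}\big)\le\frac d2\log\Big(1+\frac{Ny_s}d\Big).
\]
We have shown that
\begin{equation}\label{eq:window}
\sum_{t=s}^{s+N-1}y_t\le5d+2d\log(1+Ny_s/d).
\end{equation}

Let $Y_j=d^{-1}\sum_{2^j\le t<2^{j+1}}y_t$. Then $Y_0\le1$, since $|\ip X\Theta|\le1$. Choose $s\in[2^j,2^{j+1})$ with $y_s\le dY_j2^{-j}$, and take $N=3\cdot2^j$. The window in~\eqref{eq:window} contains the next dyadic block, so
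\[
Y_{j+1}\le5+2\log(1+3Y_j).
\]
As $5+2\log40<13$, induction gives $Y_j\le13$ for all $j$. Therefore
\[
\sum_{t=1}^n\sqrt{y_t}\le\sum_{j\ge0:\,2^j\le n}\sqrt{13d\,2^j}\le13\sqrt{dn}.
\]
The claim follows from~\eqref{eq:omega} and $13\sqrt{5/2}<21$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a parameter that is well aligned with one action, but that the observations cannot distinguish from a Gaussian vector.

Let $\kappa\in(0,1/10]$ be a universal constant, fixed at the end, and put $N=\lfloor e^{\kappa d}\rfloor$. The constants $c_1,c_2,C_1$ below do not depend on $\kappa$. Since $\gd(\cA)\le\Delta\sqrt d$, increasing $C$ makes the theorem trivial for bounded $d$. We may thus assume that $d$ is large, and in particular that $\log N\ge\kappa d/2$.

\emph{Step 1: a finite subset.} If $|\cA|\le N$, let $S=\cA$. Otherwise, form $S$ by choosing $N$ points in turn, each as far as possible from the previous ones. If $\eps$ is the smallest distance between points of $S$, then $S$ is an $\eps$-net of $\cA$. This gives $\gd(\cA)\le\eps\sqrt d+\gamma_2(S)$. Every probability measure on $S$ gives some point mass at most $1/N$, so $\gamma_2(S)\ge\eps\sqrt{\log N}$. In both cases,
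\begin{equation}\label{eq:subset}
\gd(\cA)\le\big(1+\sqrt{2/\kappa}\big)\,\gamma_2(S).
\end{equation}

\emph{Step 2: a tree with large degrees.} Take the tree of Lemma~\ref{lem:tree} and prune it from the root down. If $K_v<4d^{32}$, replace $v$ by one of its children. Because the scales decrease geometrically, these replacements cost at most $C\Delta\sqrt{\log d}$ along any path.

At every other internal node, keep the $K_v'=2\lfloor K_v/4\rfloor$ children whose sets have the fewest points. Then $\sqrt{K_v}\le K_v'\le K_v/2$, and each retained child $u$ satisfies $|S_u|\le|S_v|/K_v'$. Rename $K_v'$ as $K_v$. All degrees are now even and at least $d^{32}$, and along every path from the root to a leaf,
\begin{equation}\label{eq:paths}
\sum_v\log K_v\le\log N,\qquad\sum_vr_v\sqrt{\log K_v}\ge\Lambda:=c_1\gamma_2(S)-C\Delta\sqrt{\log d}.
\end{equation}
In particular, the depth is at most $d$. For each internal node $v$, assign to its children $u$ the vectors $z_u$ given by Lemma~\ref{lem:code} with $K=K_v$.

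\emph{Step 3: the features.} For a child $u$ of $v$, define
\[
b_u(a)=\min\big\{r_v/4,\ (r_v/2-\rho(a,S_u))_+\big\},\qquad\text{and put}\qquad\phi(a)=\frac1{24\sqrt d}\sum_ub_u(a)z_u .
\]
By separation, at most one child of each node has $b_u(a)>0$. If a child of $u$ has a positive value at $a$, then $\rho(a,S_u)<r_v/8$, so $b_u(a)=r_v/4$. Thus the nodes with a positive value at $a$ form a path starting at a child of the root, and all but the last take their maximal value.

We claim that $\sum_u|b_u(a)-b_u(a')|\le6\rho(a,a')$. Take a node of least depth at which the values differ, and let $v$ be its parent. All differences occur strictly below $v$, where the values at each point sum to at most $r_v/3$. This proves the claim when $\rho(a,a')\ge r_v/8$.

Suppose that $\rho(a,a')<r_v/8$. If a grandchild of $v$ had a positive value at $a$ or $a'$, both points would lie within $r_v/4$ of the set of its parent. The values at all children of $v$ would then agree, a contradiction. Hence at most two of the $1$-Lipschitz functions $b_u$ differ, and the claim follows. Therefore
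\[
|\phi(a)-\phi(a')|\le\rho(a,a')/2,\qquad|\phi(a)|\le\Delta .
\]

Set $\Phi_{\rm root}=0$, and $\Phi_u=\Phi_v+r_vz_u/(96\sqrt d)$ for each child $u$ of $v$. A leaf $u$ with $S_u=\{a\}$ has $\Phi_u=\phi(a)$. At an internal node, $\Phi_v$ is the average of the values at its children. Every $\phi(a)$ is $0$ or lies on one of the segments $[\Phi_v,\Phi_u]$. Consequently,
\begin{equation}\label{eq:hull}
\{0\}\cup\phi(\cA)\subseteq\conv\phi(S).
\end{equation}

In stage $t$, both rewards are values of $a\mapsto\ip{\phi(a)}{\theta+g_t}$, with independent $g_t\sim N(0,I_d)$. They are mean-square smooth for $|\theta|\le1$. Both can be computed from two orthonormal measurements of $\theta+g_t$. So any policy defines a measurement scheme with $T$ measurements. Its regret at $\theta$ is $T$ times the mean of the nonnegative quantity
\[
\max_a\ip{\phi(a)}\theta-\ip{\bar\phi(\tau)}\theta,
\]
where $\bar\phi(\tau)$ is the average feature vector of the $T$ played actions.

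\emph{Step 4: the prior.} Put $s_v^2=(\log K_v)/(8T)$ and $s^2=(\log N)/(8T)$. Let $v_0,\dots,v_J$ be a path from the root to a leaf, obtained by choosing children uniformly. Let $Z\sim N(0,I_d)$ be independent of it. For $0\le i\le d$, define
\[
Y_i=\sum_{j<\min(i,J)}s_{v_j}z_{v_{j+1}}+\Big(s^2-\sum_{j<\min(i,J)}s_{v_j}^2\Big)^{1/2}Z .
\]
The square root is real by~\eqref{eq:paths}. We have $Y_0=sZ$, and we write $Y=Y_d$.

Condition on the path up to depth $i$. If it has reached a leaf, then $Y_{i+1}=Y_i$. Otherwise, let
\[
\theta_0=\sum_{j<i}s_{v_j}z_{v_{j+1}}+\Big(s^2-\sum_{j\le i}s_{v_j}^2\Big)^{1/2}Z .
\]
Then $Y_{i+1}=\theta_0+s_{v_i}z_{v_{i+1}}$, while $Y_i$ has the law of $\theta_0+s_{v_i}Z'$ for an independent standard Gaussian $Z'$. Apply Lemma~\ref{lem:code} conditionally on $\theta_0$ and sum over $i$. For every test $f$,
\begin{equation}\label{eq:hybrid}
|\bE_Yf-\bE_{sZ}f|\le2/d .
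\end{equation}
Let $\cE=\{\theta:|\theta|\le2s\sqrt d\}$. It lies in the unit ball because $T\ge d^2$. The test $\one_\cE$ gives $\bP(Y\notin\cE)\le2/d+e^{-0.3d}\le3/d$. Our prior is the law of $Y$ conditioned on $Y\in\cE$.

\emph{Step 5: the regret.} The vectors $z_{v_{j+1}}$ are martingale differences along the random path, so cross terms have mean zero. Hence $\bE|Y|^2\le4ds^2$, and by~\eqref{eq:paths},
\[
\bE\ip{\Phi_{v_J}}Y=\frac1{96\sqrt d}\,\bE\sum_{j<J}r_{v_j}s_{v_j}|z_{v_{j+1}}|^2\ge c_2\sqrt{d/T}\,\Lambda .
\]
By Cauchy--Schwarz, the event $Y\notin\cE$ contributes at most $\Delta\sqrt{4ds^2\cdot3/d}\le4\Delta s$. Thus
\begin{equation}\label{eq:oracle}
\bE\Big[\one_\cE(Y)\max_a\ip{\phi(a)}Y\Big]\ge c_2\sqrt{d/T}\,\Lambda-4\Delta s .
\end{equation}
For the policy, apply~\eqref{eq:hybrid} to the test $\frac12+\one_\cE(\theta)\ip{\bar\phi(\tau)}\theta/(4\Delta s\sqrt d)$. With~\eqref{eq:hull}, this gives
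\begin{equation}\label{eq:learner}
\bE\big[\one_\cE(Y)\ip{\bar\phi(\tau)}Y\big]\le s\,\bE\max_{a\in S}\ip{\phi(a)}Z+8\Delta s\le C_1s\,\gamma_2(S)+8\Delta s .
\end{equation}
The last step is Fernique's inequality~\cite{fernique}: a centered Gaussian process on $S$ whose increments have standard deviation at most $\rho$ has expected maximum at most $C_1\gamma_2(S)$.

The regret under our prior is at least $T$ times the difference of the left sides of~\eqref{eq:oracle} and~\eqref{eq:learner}. Since $s\le\sqrt{\kappa d/T}$,
\[
\REG_T\ge\sqrt{dT}\,\Big[(c_1c_2-C_1\sqrt\kappa)\,\gamma_2(S)-C\Delta\sqrt{\log d}\Big].
\]
Choose $\kappa$ so that $C_1\sqrt\kappa\le c_1c_2/2$, and apply~\eqref{eq:subset}.\qed

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

Let $m=d/2$, $\alpha=m/\sqrt{12T}$ and $\beta=1/(m\sqrt T)$. Define
\[
\cA=\big\{(e_i,x/m):1\le i\le m,\ x\in\{\pm1\}^m\big\},\qquad\Theta=(\beta e_I,\alpha\sigma),
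\]
where $I\in\{1,\dots,m\}$ and $\sigma\in\{\pm1\}^m$ are independent and uniform. Then $|\Theta|\le1$, and $A^\star=(e_I,\sigma/m)$ is uniform on $\cA$. Call $i$ the \emph{cluster} of the action $(e_i,x/m)$.

The space has $m2^m$ points and diameter at most $4$, and each of its $m$ clusters has diameter $4/\sqrt m$. So both the entropy integral and $\cM_0(\mu)$ are at most
\[
4\sqrt{\log m}+4\sqrt{\log(m2^m)/m}\le C\sqrt{\log d}.
\]
With shared noise the rewards are mean-square smooth, and Theorem~\ref{thm:linear} gives the upper bound.

The lower bounds use Assouad's method. Let $P_\theta$ be the law of the whole history under $\theta$, and let $\theta^{(l)}$ be $\theta$ with $\sigma_l$ reversed. It suffices to show that
\begin{equation}\label{eq:assouad}
\frac1m\sum_{l=1}^m\bE\,\mathrm{KL}\big(P_\Theta\,\|\,P_{\Theta^{(l)}}\big)\le\frac12 .
\end{equation}
Indeed, Pinsker's inequality then bounds the average total variation distance by $1/2$. In each round, the played vector $x$ therefore differs from $\sigma$ in at least $m/4$ coordinates in expectation. Each such coordinate costs $2\alpha/m$, so $\REG_T\ge\alpha T/2\ge d\sqrt T/14$.

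In case (ii), each reward has variance at least $1$, and reversing $\sigma_l$ changes its mean by $2\alpha/m$. Each divergence is at most $2\alpha^2T/m^2=1/6$, which proves~\eqref{eq:assouad}.

In case (i), a stage reveals $J_t(\Theta+g)$, where $J_t$ is the orthogonal projection onto the span of $A_t$ and $A_t'$. It contributes $2\alpha^2\sum_l|J_te_{m+l}|^2$ to the sum of the divergences. This is always at most $4\alpha^2$. If the clusters differ, the Gram matrix of $A_t,A_t'$ dominates the identity. Then $|J_te_{m+l}|^2\le2/m^2$, and the contribution is at most $4\alpha^2/m$.

Under 2-TS, $(A_t,A_t')$ and $(A_t,A^\star)$ have the same law. The probability that the two clusters agree is thus the probability that $A_t$ lies in cluster $I$. Run the same policy on rewards with $\beta$ replaced by $0$. Then $A_t$ is independent of $I$, and this probability is $1/m$. The KL divergence between the two joint laws of $(I,\sigma)$ and the history is at most $T\beta^2/4$. By Pinsker's inequality, the clusters agree with probability at most $2/m$ in the original problem. The left side of~\eqref{eq:assouad} is therefore at most
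\[
\frac1m\cdot\frac T2\Big(\frac{4\alpha^2}m+4\alpha^2\cdot\frac2m\Big)=\frac{6\alpha^2T}{m^2}=\frac12,
\]
as required.\qed

\end{document}
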